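# On the Predictive Structure of the Generalized Dirichlet Process: a Proof by Colouring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Favaro, Prünster and Walker determined the conditional distribution of the number of new species in a future sample from a generalized Dirichlet process with non-atomic parameter measure and integer parameter $\gamma$. We give a short proof of their formula. The atoms of the process are coloured at random and the probability of one event is computed in two ways. This yields the probability generating function directly, with no partition formula as input, no Palm calculus and no enumeration of future samples. The generating function is valid for every homogeneous normalized completely random measure with infinite activity, no drift and non-atomic base measure. Under the original hypotheses we also recover the prior distribution of the number of species, the posterior distribution and the discovery probability, whose published expression needs a correction.

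*Key words:* Bayesian non-parametrics, colouring theorem, completely random measures, generalized Dirichlet process, species sampling

## 1. Introduction

Consider an exchangeable sequence $(X_n)_{n\ge1}$ in a Polish space $\mathbb X$, directed by an almost surely discrete random probability measure $\tilde P$, so that

$$X_1,X_2,\ldots\mid\tilde P\ \overset{\text{i.i.d.}}{\sim}\ \tilde P .$$

The ties in $\mathbf X=(X_1,\dots,X_n)$ define a random partition $\Pi_n$ of $\{1,\dots,n\}$. Its $K_n$ blocks correspond to the distinct values, or species, $X_1^*,\dots,X_{K_n}^*$, listed in order of appearance. The basic prediction problem of species sampling asks for the law of

$$K_m^{(n)}:=K_{n+m}-K_n \tag{1}$$

given $\mathbf X$. Lijoi *et al.* (2007) solved it for Gibbs-type priors. Favaro *et al.* (2011) solved it for the generalized Dirichlet process of Regazzini *et al.* (2003) with integer $\gamma$, for which the answer also involves the observed frequencies. We regard that solution, their proposition 3, as their main result. Their propositions 2, 4 and 5 concern the law of $K_n$, the discovery probability and the posterior distribution.

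As described in their article, the derivation relies on three earlier results:

- the exchangeable partition probability function (EPPF) found by Lijoi *et al.* (2005);
- a generalized Chu–Vandermonde identity (Favaro *et al.*, 2012);
- for the posterior, the general theorem of James *et al.* (2009).

Our comparison refers to this description, since we have not consulted the online supplement containing the details. The shortest route we know through the existing literature first obtains the EPPF by Palm calculus (James, 2002; Pitman, 2003) and then sums it over all allocations of the future observations to old and new species.

The proof given here needs neither step. It starts from the elementary identity $\mathbb E[y^{K_n}]=\mathbb E[\tilde P(A)^n]$, which holds when the atoms of $\tilde P$ have i.i.d. locations, independent of their masses, whose non-atomic law gives probability $y$ to $A$. See Pitman (2018, proposition 10), who relates it to moment formulae of Diaconis, Kemperman and Kerov. We make the identity conditional by giving each observed species its own colour, of probability $\varepsilon$. These colours play the part of the shrinking neighbourhoods often used in posterior calculations (e.g. Camerlenghi *et al.*, 2019), but only polynomials in $\varepsilon$ occur, so there is no remainder to estimate. The other tools are the Poisson colouring theorem and the gamma integral, whose use for normalized random measures is standard (Pitman, 2003; James *et al.*, 2005, 2009).

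Section 2 states the generating function. Section 3 gives the results for the generalized Dirichlet process, numbered as in Favaro *et al.* (2011). Propositions 2, 3 and 5 are obtained in full. Proposition 4 is false as printed and is obtained in corrected form, as section 4 explains. The Appendix contains the standard facts we use and all the proofs.

## 2. Homogeneous normalized random measures

**Definition 1** (Kingman, 1975; Regazzini *et al.*, 2003)
*Let $P_0$ be a non-atomic probability measure on $\mathbb X$, and let $\rho$ be a measure on $(0,\infty)$ with infinite mass and $\int\min(1,s)\,\rho(\mathrm ds)<\infty$. Let $\tilde\xi$ be the completely random measure (CRM), without drift or fixed atoms, with Lévy intensity $\rho(\mathrm ds)P_0(\mathrm dx)$, and put $T=\tilde\xi(\mathbb X)$. Then $\tilde P=\tilde\xi/T$ is called a homogeneous normalized random measure with independent increments (NRMI).*

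Throughout, $\partial:=-\mathrm d/\mathrm du$ and $(x)_r:=x(x+1)\cdots(x+r-1)$, and empty products equal 1. For $u>0$ and $r\ge1$, set

$$L(u):=\mathbb E[e^{-uT}]=\exp\Big\{-\int(1-e^{-us})\rho(\mathrm ds)\Big\},\qquad \kappa_r(u):=\partial^r\log L(u)=\int s^re^{-us}\rho(\mathrm ds). \tag{2}$$

Fix a partition $\pi$ of $\{1,\dots,n\}$ with blocks $C_1,\dots,C_k$, ordered by their least elements. Denote their sizes by $\mathbf n=(n_1,\dots,n_k)$ and put

$$H(u):=\prod_{i=1}^k\kappa_{n_i}(u).$$

We allow $n=k=0$, in which case $H=1$ and $K_m^{(0)}=K_m$.

**Proposition 1**
*Let $\tilde P$ be a homogeneous NRMI as in definition 1, and let $n,m\ge0$ with $n+m\ge1$. Then, for every real $y$,*

$$\mathbb E\big[y^{K_m^{(n)}}\mathbb 1_{\{\Pi_n=\pi\}}\big]=\frac1{\Gamma(n+m)}\int_0^\infty u^{n+m-1}\,L^{1-y}\,\partial^m(L^yH)\,\mathrm du. \tag{3}$$

*Moreover,*

$$\mathbb P\big(\Pi_n=\pi,\ K_1^{(n+m)}=1\big)=\frac1{\Gamma(n+m+1)}\int_0^\infty u^{n+m}\,\kappa_1\,\partial^m(LH)\,\mathrm du. \tag{4}$$

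*Dividing (3) and (4) by $\mathbb P(\Pi_n=\pi)$ gives, respectively, $\mathbb E[y^{K_m^{(n)}}\mid\mathbf X]$ and $\mathbb P(K_1^{(n+m)}=1\mid\mathbf X)$ on $\{\Pi_n=\pi\}$.*

For $m=0$, (3) is the EPPF of Pitman (2003, corollary 6), which thus comes out of the argument as a special case. For $n=0$, it is equivalent to the law of $K_n$ that follows from James *et al.* (2005, proposition 3.3). We have not found (3) stated for $n,m\ge1$.

*Example 1.* For the Dirichlet process with total mass $a$, one has $L=(1+u)^{-a}$, $\kappa_1=a/(1+u)$ and $H\propto(1+u)^{-n}$. Since $\int_0^\infty u^{N-1}(1+u)^{-a-N}\mathrm du=\Gamma(N)/(a)_N$, proposition 1 gives

$$\mathbb E\big[y^{K_m^{(n)}}\mid\mathbf X\big]=\frac{(ay+n)_m}{(a+n)_m},\qquad \mathbb P\big(K_1^{(n+m)}=1\mid\mathbf X\big)=\frac a{a+n+m}.$$

Differentiation at $y=1$ gives $\mathbb E[K_m^{(n)}\mid\mathbf X]=\sum_{i=1}^m a/(a+n+i-1)$. This recovers proposition 1 of Favaro *et al.* (2011).

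## 3. The generalized Dirichlet process

Let $\alpha=aP_0$, where $a>0$ and $P_0$ is a non-atomic probability measure.

**Definition 2** (Regazzini *et al.*, 2003)
*The generalized Dirichlet process with parameters $\alpha$ and $\gamma>0$ is the homogeneous NRMI with*

$$\rho(\mathrm ds)=a\,\frac{e^{-s}(1-e^{-\gamma s})}{s(1-e^{-s})}\,\mathrm ds. \tag{5}$$

For $\gamma\in\mathbb N$, one has $\rho(\mathrm ds)=as^{-1}\sum_{l=1}^\gamma e^{-ls}\,\mathrm ds$, and therefore

$$L(u)=\prod_{l=1}^\gamma\Big(\frac l{l+u}\Big)^a,\qquad \kappa_r(u)=a\,\Gamma(r)\sum_{l=1}^\gamma(l+u)^{-r}. \tag{6}$$

Propositions 2–4 result from inserting (6) in (3) and (4). They are expressed through the partial Bell polynomials $B_{s,j}$ and the Lauricella function $F_D$, both recalled in the Appendix. For $z\in(0,1)$, put

$$v_l:=(1-zl/\gamma)^{-1}\quad(1\le l<\gamma),\qquad v_\gamma:=1,\qquad w_i:=(i-1)!\sum_{l=1}^\gamma v_l^{\,i}\quad(i\ge1),$$

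and write $w_\bullet=(w_i)_{i\ge1}$. Sums over $\mathbf r=(r_1,\dots,r_k)$ run through $\{1,\dots,\gamma\}^k$. With $\alpha_l^*:=a+\sum_{i=1}^k n_i\mathbb 1_{\{r_i=l\}}$, define

$$\mathfrak F:=\sum_{\mathbf r}F_D^{(\gamma-1)}\Big(\gamma a,(\alpha_1^*,\dots,\alpha_{\gamma-1}^*);\gamma a+n;\big(\tfrac1\gamma,\dots,\tfrac{\gamma-1}\gamma\big)\Big). \tag{7}$$

We begin with the prior distribution of the number of species.

**Proposition 2**
*For a generalized Dirichlet process with non-atomic $\alpha$ and $\gamma\in\mathbb N$, and for $1\le k\le n$,*

$$\mathbb P(K_n=k)=\frac{(\gamma!)^aa^k}{\gamma^{\gamma a}\Gamma(n)}\int_0^1\frac{z^{\gamma a-1}(1-z)^{n-1}}{\prod_{l=1}^{\gamma-1}(1-zl/\gamma)^a}\,B_{n,k}(w_\bullet)\,\mathrm dz. \tag{8}$$

The main result is its conditional counterpart.

**Proposition 3**
*Let $\mathbf X$ be a sample of size $n\ge1$ from a generalized Dirichlet process with non-atomic $\alpha$ and $\gamma\in\mathbb N$, containing $k$ species with frequencies $\mathbf n$. Then, for $0\le j\le m$,*

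$$\mathbb P(K_m^{(n)}=j\mid\mathbf X)=\frac{a^j(\gamma a)_n}{\Gamma(n+m)\,\mathfrak F}\sum_{s=j}^m\binom ms(n)_{m-s}\sum_{\mathbf r}\int_0^1z^{\gamma a-1}(1-z)^{n+m-1}\,\Phi_{s,j,\mathbf r}(z)\,\mathrm dz, \tag{9}$$

*where*

$$\Phi_{s,j,\mathbf r}(z):=\frac{B_{s,j}(w_\bullet)\,F_D^{(k-1)}\big(-(m-s),(n_1,\dots,n_{k-1});n;\mathbf W\big)}{\prod_{l=1}^{\gamma-1}(1-zl/\gamma)^{\alpha_l^*+(m-s)\mathbb 1_{\{r_k=l\}}}} \tag{10}$$

*and $\mathbf W$ has components $W_i=(v_{r_k}-v_{r_i})/v_{r_k}$, for $i<k$.*

This is equation (16) of Favaro *et al.* (2011). Next, consider the probability of discovering a new species at draw $n+m+1$. Its Bayes estimate under squared loss is $\hat D_m:=\mathbb P(K_1^{(n+m)}=1\mid\mathbf X)$.

**Proposition 4**
*Under the assumptions of proposition 3, for $m\ge0$,*

$$\hat D_m=\sum_{j=0}^m\frac{a^{j+1}(\gamma a)_n}{\Gamma(n+m+1)\,\mathfrak F}\sum_{s=j}^m\binom ms(n)_{m-s}\sum_{\mathbf r}\int_0^1z^{\gamma a-1}(1-z)^{n+m}\,w_1\,\Phi_{s,j,\mathbf r}(z)\,\mathrm dz. \tag{11}$$

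The same colouring yields the posterior distribution, which is not needed for propositions 1–4. Following James *et al.* (2005, 2009), let $U_n=G_n/T$, where $G_n$ is a gamma variable with shape $n$ and rate 1, independent of $\tilde\xi$ and of the observations.

**Proposition 5**
*Under the assumptions of proposition 3, the density of $U_n$ given $\mathbf X$ is proportional to*

$$u^{n-1}\prod_{l=1}^\gamma(l+u)^{-a}\prod_{i=1}^k\Big\{\Gamma(n_i)\sum_{l=1}^\gamma(l+u)^{-n_i}\Big\}. \tag{12}$$

*Given $\mathbf X$ and $U_n=u$, the measure $\tilde\xi$ is distributed as $\tilde\xi^{(u)}+\sum_{i=1}^kJ_i\delta_{X_i^*}$, where*

(i) *$\tilde\xi^{(u)}$ is a CRM with intensity $s^{-1}\sum_{l=1}^\gamma e^{-s(l+u)}\,\mathrm ds\,\alpha(\mathrm dx)$;*

(ii) *$J_i$ has density proportional to $s^{n_i-1}\sum_{l=1}^\gamma e^{-s(l+u)}$;*

(iii) *$\tilde\xi^{(u)},J_1,\dots,J_k$ are independent.*

*Consequently, given $\mathbf X$ and $U_n=u$, $\tilde P$ is distributed as*

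$$\omega\,\frac{\tilde\xi^{(u)}}{\tilde\xi^{(u)}(\mathbb X)}+(1-\omega)\frac{\sum_iJ_i\delta_{X_i^*}}{\sum_iJ_i},\qquad \omega=\frac{\tilde\xi^{(u)}(\mathbb X)}{\tilde\xi^{(u)}(\mathbb X)+\sum_iJ_i}. \tag{13}$$

The inner sum in (12) is the difference of Hurwitz functions $\zeta(n_i,1+u)-\zeta(n_i,1+\gamma+u)$ in the original statement. When $n_i=1$, that difference is understood by continuity in the first argument.

## 4. Illustration

We first compare (11) with equation (17) of Favaro *et al.* (2011). Expanding $w_1=\sum_lv_l$ produces their additional summation index $r_{k+1}$, and three differences remain. The printed formula has an extra factor $(\gamma a+n+m)/(\gamma a+n)$, has $(1-z)^{n+m-1}$ in place of $(1-z)^{n+m}$, and omits the indicators $\mathbb 1_{\{l=r_i\}}$ from an exponent. For $\gamma=1$, $a=2$ and $n=m=1$, it evaluates to

$$(2+4)\cdot\frac43\int_0^1z(1-z)\,\mathrm dz=\frac43,$$

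which is not a probability. Formula (11) gives $(2+4)\int_0^1z(1-z)^2\,\mathrm dz=1/2$, in agreement with example 1.

For a case other than the Dirichlet process, take $\gamma=2$ and $a=1$. Then (3), with $n=0$ and $m=2$, gives

$$\mathbb E[y^{K_2}]=\int_0^\infty uL\,(y\kappa_2+y^2\kappa_1^2)\,\mathrm du=\Big(\frac92-6\log2\Big)y+\Big(6\log2-\frac72\Big)y^2 .$$

The coefficients are approximately $0.341$ and $0.659$, and they sum to 1.

Finally, proposition 1 does not require $\gamma$ to be an integer. Expanding $(1-e^{-s})^{-1}$ in (5) gives, for every $\gamma>0$,

$$\kappa_r(u)=a\,\Gamma(r)\sum_{l\ge1}\big\{(l+u)^{-r}-(l+\gamma+u)^{-r}\big\},\qquad L(u)=\Big\{\frac{\Gamma(1+\gamma)\Gamma(1+u)}{\Gamma(1+\gamma+u)}\Big\}^a .$$

Hence (3) and (4) solve both prediction problems for the whole family of definition 2.

## Appendix

### Completely random measures

We use two textbook facts about the CRM of definition 1 (Kingman, 1993).

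*Representation.* One has $\tilde\xi=\sum_h\Delta_h\delta_{Y_h}$, where the $\Delta_h$ are the points of a Poisson process with mean measure $\rho$, and the $Y_h$ are i.i.d. from $P_0$ and independent of the $\Delta_h$. Almost surely $0<T<\infty$. For bounded measurable $f\ge0$, writing $\tilde\xi(f)=\int f\,\mathrm d\tilde\xi$,

$$\mathcal L(f):=\mathbb E[e^{-\tilde\xi(f)}]=\exp\Big\{-\iint(1-e^{-sf(x)})\,\rho(\mathrm ds)P_0(\mathrm dx)\Big\}. \tag{14}$$

*Colouring theorem.* Suppose that each atom independently receives one of finitely many colours, colour $i$ having probability $p_i$. Then the measures $\tilde\xi_i$ formed by the atoms of each colour are independent, and $\mathbb E[e^{-\tilde\xi_i(f)}]=\mathcal L(f)^{p_i}$.

### Bell polynomials and Lauricella functions

These functions serve only to write Taylor coefficients in the notation of section 3. We denote by $[t^d]$ the coefficient of $t^d$. The partial Bell polynomials are defined (Comtet, 1974) by

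$$\exp\Big\{x\sum_{i\ge1}w_i\frac{t^i}{i!}\Big\}=\sum_{s\ge0}\frac{t^s}{s!}\sum_{j=0}^sx^jB_{s,j}(w_\bullet). \tag{15}$$

The Lauricella function (Exton, 1976) is

$$F_D^{(p)}(b,\mathbf b;c;\mathbf x)=\sum_{q_1,\dots,q_p\ge0}\frac{(b)_{|\mathbf q|}}{(c)_{|\mathbf q|}}\prod_{i=1}^p\frac{(b_i)_{q_i}x_i^{q_i}}{q_i!},\qquad|\mathbf q|=q_1+\dots+q_p,$$

with $F_D^{(0)}=1$. It is a polynomial when $b$ is a non-positive integer. For $c>b>0$ and $|x_i|<1$, termwise beta integration gives

$$F_D^{(p)}(b,\mathbf b;c;\mathbf x)=\frac{\Gamma(c)}{\Gamma(b)\Gamma(c-b)}\int_0^1z^{b-1}(1-z)^{c-b-1}\prod_{i=1}^p(1-zx_i)^{-b_i}\,\mathrm dz. \tag{16}$$

For $x_1,\dots,x_k>0$, $W_i=(x_k-x_i)/x_k$ and $n=n_1+\dots+n_k\ge1$, one also has

$$d!\,[t^d]\prod_{i=1}^k(1-tx_i)^{-n_i}=(n)_d\,x_k^d\,F_D^{(k-1)}\big(-d,(n_1,\dots,n_{k-1});n;\mathbf W\big). \tag{17}$$

This classical generating relation (see Carlson, 1977) takes the place of the generalized Chu–Vandermonde identity. To verify it, put $\tau=tx_k$, so that $1-tx_i=1-\tau+\tau W_i$. By the binomial series, the product equals

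$$\sum_{\mathbf q}(-\tau)^{|\mathbf q|}(1-\tau)^{-n-|\mathbf q|}\prod_{i<k}\frac{(n_i)_{q_i}W_i^{q_i}}{q_i!},$$

and $d!\,[\tau^d](-\tau)^h(1-\tau)^{-n-h}=(n)_d(-d)_h/(n)_h$ for every integer $h\ge0$.

### Proof of proposition 1

Realize the observations as $X_i=Y_{I_i}$, where, given the atoms, the indices $I_i$ are i.i.d. with probabilities $\Delta_h/T$. The index sequence is independent of $(Y_h)$. It determines all the partitions, because the $Y_h$ are almost surely distinct. Given all the partitions, the labels $X_i^*$ are therefore i.i.d. from $P_0$. So, for events determined by the partitions, conditioning on $\mathbf X$ is the same as conditioning on $\Pi_n$. This proves the last assertion.

Now fix $y,\varepsilon>0$ with $c:=y+k\varepsilon<1$. Independently of everything else, give each atom colour $0$ with probability $y$, each of the colours $1,\dots,k$ with probability $\varepsilon$, and colour black with probability $1-c$. Observations inherit the colours of their atoms. We compute in two ways the probability of

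$$E:=\{X_h\text{ has colour }i\text{ for all }h\in C_i,\ i=1,\dots,k\}\cap\{\text{none of }X_{n+1},\dots,X_{n+m}\text{ is black}\}.$$

*Conditioning on the observations.* The event $E$ is possible only if $\Pi_n$ refines $\pi$, which we write as $\Pi_n\preceq\pi$. In that case, $E$ prescribes the colours of the $K_n$ old species and forbids black for the $K_m^{(n)}$ new ones. Hence

$$\varepsilon^{-k}\,\mathbb P(E)=\mathbb E\big[\varepsilon^{K_n-k}\,c^{K_m^{(n)}}\,\mathbb 1_{\{\Pi_n\preceq\pi\}}\big]. \tag{18}$$

Every refinement of $\pi$ other than $\pi$ has more than $k$ blocks. So (18) is a polynomial in $\varepsilon$, and its value at $\varepsilon=0$ is the left side of (3).

*Conditioning on the coloured measure.* Let $S_i$ be the total mass of colour $i$, let $S=S_0+\dots+S_k$, and put $N=n+m$. Then

$$\mathbb P(E)=\mathbb E\Big[T^{-N}S^m\prod_{i=1}^kS_i^{n_i}\Big].$$

Insert $T^{-N}=\Gamma(N)^{-1}\int_0^\infty u^{N-1}e^{-uT}\mathrm du$ and apply the colouring theorem to obtain

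$$\begin{aligned}\Gamma(N)\,\mathbb P(E)&=\int_0^\infty u^{N-1}\,\mathbb E\big[e^{-u(T-S)}\big]\ \partial^m\,\mathbb E\Big[e^{-uS}\prod_{i=1}^kS_i^{n_i}\Big]\mathrm du\\&=\int_0^\infty u^{N-1}L^{1-c}\,\partial^m\Big(L^y\prod_{i=1}^k\partial^{n_i}L^\varepsilon\Big)\mathrm du .\end{aligned}$$

Differentiation under the expectation is valid because $s^re^{-us}$ is bounded in $s\ge0$, locally uniformly in $u>0$. From $\partial L^\varepsilon=\varepsilon\kappa_1L^\varepsilon$ and $\partial\kappa_r=\kappa_{r+1}$, induction gives

$$\partial^rL^\varepsilon=\varepsilon L^\varepsilon(\kappa_r+\varepsilon Q_r),\qquad r\ge1, \tag{19}$$

where $Q_r$ is a polynomial in $\varepsilon,\kappa_1,\kappa_2,\dots$ with non-negative coefficients. Thus

$$\varepsilon^{-k}\,\mathbb P(E)=\frac1{\Gamma(N)}\int_0^\infty u^{N-1}L^{1-c}\,\partial^m\Big(L^c\prod_{i=1}^k(\kappa_{n_i}+\varepsilon Q_{n_i})\Big)\mathrm du. \tag{20}$$

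*Comparison.* The integrand in (20) is $u^{N-1}L$ times a polynomial in $\varepsilon,c,\kappa_1,\kappa_2,\dots$ with non-negative coefficients. The integral is finite, so each of its finitely many terms is integrable. Hence (18) and (20) are polynomials in $(\varepsilon,y)$ that agree on an open set, and therefore everywhere. Setting $\varepsilon=0$ gives (3).

For (4), take $y=1-(k+1)\varepsilon$, so that black has probability $1-c=\varepsilon$. Add to $E$ the requirement that $X_{N+1}$ be black, which forces it to be a new species. This multiplies the variable inside the expectation in (18) by $\varepsilon\mathbb 1_{\{K_1^{(N)}=1\}}$. In (20), it replaces $N$ by $N+1$ and $L^{1-c}$ by $\partial L^\varepsilon=\varepsilon\kappa_1L^{1-c}$. After division by $\varepsilon$, both expressions are again polynomials in $\varepsilon$, and setting $\varepsilon=0$ gives (4). ∎

### Proof of propositions 2–4

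Substitute $u=\gamma(1-z)/z$ in (3). For any smooth function $G$,

$$\partial^mG(u)=(z/\gamma)^m\,m!\,[t^m]\,G(u-\gamma t/z),\qquad u^{n+m-1}|\mathrm du|=(\gamma/z)^{n+m}(1-z)^{n+m-1}\frac{\mathrm dz}z .$$

The numbers $l+u-\gamma t/z$, for $l=1,\dots,\gamma$, are a rearrangement of the numbers $\gamma(1-tv_l)/(zv_l)$. By (6), for small $t$,

$$L(u-\gamma t/z)=(\gamma!)^a\Big(\frac z\gamma\Big)^{\gamma a}\prod_{l=1}^\gamma\Big(\frac{v_l}{1-tv_l}\Big)^a,\qquad H(u-\gamma t/z)=a^k\Big(\frac z\gamma\Big)^n\sum_{\mathbf r}\prod_{i=1}^k\Gamma(n_i)\Big(\frac{v_{r_i}}{1-tv_{r_i}}\Big)^{n_i}.$$

Put $\beta=(\gamma!)^a\gamma^{-\gamma a}a^k\prod_i\Gamma(n_i)$ and $V_{\mathbf r}=\prod_{l=1}^{\gamma-1}v_l^{\alpha_l^*}$. Then (3) becomes

$$\mathbb E\big[y^{K_m^{(n)}}\mathbb 1_{\{\Pi_n=\pi\}}\big]=\frac\beta{\Gamma(n+m)}\sum_{\mathbf r}\int_0^1z^{\gamma a-1}(1-z)^{n+m-1}V_{\mathbf r}\ m!\,[t^m]\Big\{\prod_{l=1}^\gamma(1-tv_l)^{-ay}\prod_{i=1}^k(1-tv_{r_i})^{-n_i}\Big\}\mathrm dz. \tag{21}$$

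Since $1\le v_l\le\gamma$, the integrals converge coefficient by coefficient in $y$.

The first product in braces equals $\exp\{ay\sum_iw_it^i/i!\}$. By (15), its coefficient of $y^jt^s/s!$ is $a^jB_{s,j}(w_\bullet)$. For an empty initial sample the second product is absent, and reading off the coefficients in $y$ proves proposition 2.

Now let $n\ge1$. Taking $m=0$ in (21) and using (16) gives

$$\mathbb P(\Pi_n=\pi)=\beta\,\mathfrak F/(\gamma a)_n. \tag{22}$$

For general $m$, multiply the two series in braces, applying (17) to the second with $x_i=v_{r_i}$ and $d=m-s$. The coefficient of $y^j$ in $V_{\mathbf r}\,m!\,[t^m]\{\cdots\}$ is then

$$a^j\sum_{s=j}^m\binom ms(n)_{m-s}\,\Phi_{s,j,\mathbf r}(z).$$

Dividing (21) by (22) proves proposition 3.

Finally, the integrand of (4) is that of (3) at $y=1$, multiplied by $u\kappa_1(u)=a(1-z)w_1$. The same substitution and division therefore prove proposition 4. ∎

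### Proof of proposition 5

Take bounded measurable functions $f\ge0$ on $\mathbb X$ and $g\ge0$ on $(0,\infty)$, and Borel sets $A_1,\dots,A_k\subseteq\mathbb X$. Colour the atoms as before, now with $y=0$. Let $E'$ be the event that, for every $i$ and every $h\in C_i$, the observation $X_h$ has colour $i$ and lies in $A_i$. Put

$$M(\varepsilon):=\varepsilon^{-k}\,\mathbb E\big[g(U_n)e^{-\tilde\xi(f)}\mathbb 1_{E'}\big].$$

Averaging over the colours first shows, as in (18), that $M$ is a polynomial with

$$M(0)=\mathbb E\big[g(U_n)e^{-\tilde\xi(f)}\mathbb 1_{\{\Pi_n=\pi,\ X_1^*\in A_1,\dots,X_k^*\in A_k\}}\big].$$

Given the coloured measure, $E'$ has probability $T^{-n}\prod_i\tilde\xi_i(A_i)^{n_i}$ and is independent of $U_n$, whose density is $T^nu^{n-1}e^{-uT}/\Gamma(n)$. By the colouring theorem,

$$\varepsilon^kM(\varepsilon)=\int_0^\infty g(u)\frac{u^{n-1}}{\Gamma(n)}\,\mathcal L(f+u)^{1-k\varepsilon}\prod_{i=1}^k\Big(-\frac{\mathrm d}{\mathrm dt}\Big)^{n_i}\mathcal L(f+u+t\mathbb 1_{A_i})^\varepsilon\Big|_{t=0}\,\mathrm du .$$

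Identity (19) uses only the relations $\kappa_r=\partial^r\log L$, so it also applies to the function $t\mapsto\mathcal L(f+u+t\mathbb 1_{A_i})$ on $t>-u$. By (14), the role of $\kappa_r$ at $t=0$ is played by $\int_{A_i}\kappa_r(u+f(x))P_0(\mathrm dx)\ge0$. The powers of $\mathcal L(f+u)$ add up to 1, so the integrand is $\varepsilon^k$ times a polynomial in $\varepsilon$ with non-negative coefficients. Integrating term by term gives

$$M(0)=\int_0^\infty g(u)\frac{u^{n-1}}{\Gamma(n)}\,\mathcal L(f+u)\prod_{i=1}^k\Big\{\int_{A_i}\kappa_{n_i}(u+f(x))\,P_0(\mathrm dx)\Big\}\,\mathrm du. \tag{23}$$

With $f=0$, (23) shows that the joint law of $(U_n,X_1^*,\dots,X_k^*)$ on $\{\Pi_n=\pi\}$ is

$$\Gamma(n)^{-1}u^{n-1}L(u)H(u)\,\mathrm du\prod_{i=1}^kP_0(\mathrm dx_i).$$

By (6), this proves (12). Since $g$ and the $A_i$ are arbitrary, (23) also gives

$$\mathbb E\big[e^{-\tilde\xi(f)}\mid\mathbf X,U_n=u\big]=\frac{\mathcal L(f+u)}{L(u)}\prod_{i=1}^k\frac{\kappa_{n_i}(u+f(X_i^*))}{\kappa_{n_i}(u)}.$$

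By (14), the first factor is the Laplace functional of a CRM with intensity $e^{-us}\rho(\mathrm ds)P_0(\mathrm dx)$. By (2), the $i$th factor of the product is $\mathbb E[e^{-J_if(X_i^*)}]$, where $X_i^*$ is held fixed and $J_i$ has law proportional to $s^{n_i}e^{-us}\rho(\mathrm ds)$.

On a Polish space, the law of a finite random measure is determined by its Laplace functional at a fixed countable family of functions $f$, so a single null set suffices. Inserting $\rho(\mathrm ds)=as^{-1}\sum_{l=1}^\gamma e^{-ls}\,\mathrm ds$ gives (i)–(iii), and normalizing gives (13). ∎
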